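# Sharp forgetting thresholds for the uniform concentration of analytic mean field particle models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concentration inequalities of Del Moral and Rio for mean field particle models are uniform in time under stability assumptions on the derivatives of the limiting semigroup. For uniformly analytic one-step mappings, we determine how far these assumptions can be replaced by forgetting of the initial measure at a rate $\exp(-ck^\theta)$. When $\theta>1/4$, a Hoeffding-type inequality holds uniformly in time. When $\theta\le1/4$, the worst uniform error with $N$ particles is $\exp(-(\log N)^{\kappa+o(1)})$, where $\kappa=(1-\sqrt{1-4\theta})/2$.

We solve the same problem for McKean gases with two velocities. The critical exponent is then $3-2\sqrt2$, and the worst error is again identified. The models attaining these errors are time inhomogeneous.

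## 1. Introduction

### 1.1. Mean field models and forgetting

Consider measurable spaces $E_n$, their sets of probability measures $\mathcal P(E_n)$, and a flow
$$\eta_n=\Phi_n(\eta_{n-1}),\qquad \Phi_n(\eta)=\eta K_{n,\eta}.$$
The Markov kernels $K_{n,\eta}$ are called McKean transitions, and are assumed jointly measurable in the measure and the starting point. One possible choice is $K_{n,\eta}(x,\cdot)=\Phi_n(\eta)$.

The particle model starts from $N$ independent variables $\xi_0^i$ with law $\eta_0$. Given the past, the variables $\xi_n^i$ are independent with laws $K_{n,\eta^N_{n-1}}(\xi^i_{n-1},\cdot)$, where $\eta_n^N=N^{-1}\sum_i\delta_{\xi_n^i}$.

We use the following notation. The set $\mathrm{Osc}_1(E)$ consists of the measurable real functions with oscillation at most one. For a real or complex measure $\nu$ of null mass, $\|\nu\|$ is half its total variation. For real $\nu$, this is the supremum of $|\nu(f)|$ over $\mathrm{Osc}_1(E)$. The letters $C,c$ denote positive constants which may change from line to line. We set $\Phi_{p,n}=\Phi_n\circ\dots\circ\Phi_{p+1}$ and
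$$\varepsilon_k=\sup_{p\ge0}\ \sup_{\mu,\eta\in\mathcal P(E_p)}\|\Phi_{p,p+k}(\mu)-\Phi_{p,p+k}(\eta)\|.$$

Our two conditions are the following, with $0<\theta\le1$.

**(F)$_\theta$** We have $\varepsilon_k\le C\exp(-ck^\theta)$ for all $k$.

**(A)** There is $L\ge1$ such that each $\Phi_n$ extends holomorphically to the measures $\eta+\nu$, where $\eta\in\mathcal P(E_{n-1})$ and $\nu$ is complex, of null mass, with $\|\nu\|<1/L$. The values of the extension have mass one and total variation at most $L$. Its derivative $\nu\mapsto\nu D_\eta\Phi_n$ at each $\eta\in\mathcal P(E_{n-1})$ is given by a bounded integral operator.

Under (A), let $\beta_k$ be the supremum over $p,\eta$ of the Dobrushin coefficient of $D_\eta\Phi_{p,p+k}$, that is, of its norm on real measures of null mass. We put $\beta_0=1$. The sequence $\beta_k$ is submultiplicative, and $\Phi_{p,p+k}$ is $\beta_k$-Lipschitz.

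### 1.2. Statement of the main results

The Hoeffding-type inequality of Del Moral and Rio [5] is uniform in time when the squared first-order coefficients and the second-order remainders of the semigroup are summable. Later general criteria also assume stability of the linearized flow [1] or contraction [11]. For the gradient flows of shallow neural networks, a fast enough polynomial decay of the loss suffices [7].

Condition (F)$_\theta$ contains no information on derivatives. The classical way to use such a condition, going back to [3, 4], is to balance it against an error which grows exponentially in time. This gives a uniform error $\exp(-c(\log N)^\theta)$, which is only a small power of $N$ even when $\theta=1$.

The true rates involve the exponents
$$\kappa_1(\theta)=\frac{1-\sqrt{1-4\theta}}2,\qquad \kappa_2(\theta)=\frac{1+\theta-\sqrt{1-6\theta+\theta^2}}4,$$
defined for $\theta\le1/4$ and $\theta\le3-2\sqrt2$, respectively. Both exceed $\theta$.

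**Theorem 1.1.** *Consider models satisfying* (A) *and* (F)$_\theta$.

1. *If $\theta>1/4$, each such model has a constant $C$ such that, for all $N\ge1$, $n\ge0$, $f\in\mathrm{Osc}_1(E_n)$ and $x\ge0$, with probability at least $1-2e^{-x}$,*
$$|[\eta_n^N-\eta_n](f)|\le C\Big(\frac1N+\sqrt{\frac xN}\Big).\tag{1.1}$$

2. *If $\theta\le1/4$ and $0<\kappa<\kappa_1(\theta)$, each such model satisfies, for all large $N$,*
$$\sup_n\sup_{f\in\mathrm{Osc}_1(E_n)}\mathbb P\big(|[\eta_n^N-\eta_n](f)|>e^{-(\log N)^\kappa}\big)\le2e^{-\sqrt N}.\tag{1.2}$$

3. *If $\theta\le1/4$, there is one such model which satisfies, for every $\kappa>\kappa_1(\theta)$ and all large $N$,*
$$\sup_n\sup_{f\in\mathrm{Osc}_1(E_n)}\mathbb P\big(|[\eta_n^N-\eta_n](f)|>e^{-(\log N)^\kappa}\big)\ge\frac13.\tag{1.3}$$
*Its spaces $E_n$ are finite, of unbounded size, its mappings $\Phi_n$ are polynomials of degree at most three, and $K_{n,\eta}(x,\cdot)=\Phi_n(\eta)$.*

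The first two assertions hold for every choice of McKean transitions. At $\theta=1/4$, the worst error jumps from the Monte Carlo rate to $\exp(-(\log N)^{1/2+o(1)})$.

A *two-velocity gas* is the model of [5, Section 2.3] on $E_n=\{-1,+1\}$ given by
$$K_{n,\eta}(x,\cdot)=\sum_{s=\pm1}\eta(s)M_n((s,x),\cdot),\tag{1.4}$$
with arbitrary Markov collision kernels $M_n$. These models always satisfy (A).

**Theorem 1.2.** *Consider two-velocity gases satisfying* (F)$_\theta$.

1. *If $\theta>3-2\sqrt2$, each such gas satisfies* (1.1).
2. *If $\theta\le3-2\sqrt2$ and $0<\kappa<\kappa_2(\theta)$, each such gas satisfies* (1.2) *for all large $N$.*
3. *If $\theta\le3-2\sqrt2$, there is one such gas which satisfies* (1.3) *for every $\kappa>\kappa_2(\theta)$ and all large $N$.*

The examples in both theorems depend on time, as the framework of [5] permits. We do not determine the thresholds for time homogeneous models or for gases with more velocities.

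Behind these results is a deterministic question: how fast can the derivative of a forgetful flow grow? Exponential linear growth at a fixed point is incompatible with stability when the remainder is quadratic [8, Theorem 5.1.5]. Gallay, Texier and Zumbrun [6] stabilize subexponential growth by a scalar factor depending on the norm. Rodrigues and Solà-Morales [10] use nested scales, following Kakutani, to stabilize exponential growth by a $C^1$ perturbation. Our examples borrow both devices. To our knowledge, the thresholds and exponents above are new.

Section 2 lists some models satisfying (A). Section 3 reduces the upper bounds to estimates of $\beta_k$, which are proved in Section 4. Section 5 constructs the examples. Two perturbation lemmas and a numerical lemma are proved in the Appendix.

## 2. Some analytic models

### 2.1. Feynman–Kac and Gaussian models

The mappings $\Phi_n(\eta)(f)=\eta(G_{n-1}M_nf)/\eta(G_{n-1})$ satisfy (A) when the ratios $\sup G_n/\inf G_n$ are bounded. Indeed, the denominator stays away from zero on a fixed complex neighborhood. These flows have additional structure [2, Chapter 4], and we claim no optimality within this subclass.

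The Gaussian transitions of [5] on $\mathbb R$, with unit variance and mean $a_n(x)+\eta(b_n)c_n(x)$, satisfy (A) when $b_n,c_n$ are uniformly bounded. This is because a Gaussian density with complex mean $m$ has mass one and total variation $\exp((\operatorname{Im}m)^2/2)$.

### 2.2. Polynomial models and gases

Mappings $\Phi_n(\eta)=\eta^{\otimes j}P_n$ satisfy (A) when $j$ is fixed and the signed kernels $P_n$ have mass one and uniformly bounded total variation. McKean gases have this form with $j=2$ and Markov kernels $P_n$.

A polynomial mapping $\Phi$ of degree at most three between finite probability simplices has this form with $j=3$. Polarization gives
$$P((x_1,x_2,x_3),\cdot)=\frac16\sum_{\emptyset\ne I\subset\{1,2,3\}}(-1)^{3-|I|}|I|^3\,\Phi\Big(\frac1{|I|}\sum_{i\in I}\delta_{x_i}\Big).$$
This measure has total variation at most $9$. All such mappings therefore satisfy (A) with one constant, whatever the dimensions.

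A two-velocity gas acts on $u=\eta(+1)$ through polynomials $\phi_n:[0,1]\to[0,1]$ of degree at most two. In this case $\beta_k=\sup_p\sup_u|\phi'_{p,p+k}(u)|$.

## 3. Some concentration inequalities

Assume (A). By Cauchy's inequalities, we may increase $L$ so that $\beta_1\le L$ and
$$\|\Phi_n(\eta+\nu)-\Phi_n(\eta)-\nu D_\eta\Phi_n\|\le L\|\nu\|^2\tag{3.1}$$
whenever $\|\nu\|<1/L$ or $\eta+\nu$ is a probability measure. Set
$$\delta_k=L\sum_{j<k}\beta_j^2\beta_{k-1-j}.$$

The next lemma uses the semigroup decomposition of [5]. We linearize one particle at a time, as in [9].

**Lemma 3.1.** *For $k\ge1$ and $f\in\mathrm{Osc}_1(E_n)$, with probability at least $1-2e^{-x}$,*
$$|[\eta_n^N-\eta_n](f)|\le\varepsilon_k1_{k\le n}+\frac1N\sum_{j<k}\delta_j+\Big(\frac x{2N}\sum_{j<k}\beta_j^2\Big)^{1/2}.$$

*Proof.* With the convention $\Phi_0(\eta_{-1}^N)=\eta_0$, the measure $\eta_n^N-\eta_n$ is within $\varepsilon_k1_{k\le n}$ of
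$$\sum_{p=\max(0,n-k+1)}^n\big[\Phi_{p,n}(\eta_p^N)-\Phi_{p,n}(\Phi_p(\eta_{p-1}^N))\big].$$
Fix $p$, and let $K^i$ be the law of $\xi_p^i$ given the preceding generations. The probability measures
$$\mu_i=\frac1N\Big(\sum_{l\le i}\delta_{\xi_p^l}+\sum_{l>i}K^l\Big)$$
lead from $\mu_0=\Phi_p(\eta_{p-1}^N)$ to $\mu_N=\eta_p^N$.

Given the earlier particles, $[\Phi_{p,n}(\mu_i)-\Phi_{p,n}(\mu_{i-1})](f)$ is a function of $\xi_p^i$ with oscillation at most $\beta_{n-p}/N$. Its linear part is centered, so by Lemma A.1(a) its conditional mean is at most $\delta_{n-p}/N^2$ in absolute value. The Azuma–Hoeffding inequality completes the proof. ∎

**Corollary 3.2.** *If $\beta_k<1$ for some $k$, then* (1.1) *holds. If* (F)$_\theta$ *holds and $\log\beta_k\le Ck^\alpha$ for some $\alpha>0$, then* (1.2) *holds for $0<\kappa<\min(1,\theta/\alpha)$ and large $N$.*

*Proof.* In the first case, $\beta_j$ and $\delta_j$ decay geometrically, and we apply the lemma with $k=n+1$.

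In the second case, take $x=\sqrt N$ and $k=\lfloor(c\log N)^{1/\alpha}\rfloor$. For small $c$ and large $N$, both sums in the lemma are at most $N^{1/4}$. The error is then at most $C\exp(-c'(\log N)^{\theta/\alpha})+2N^{-1/8}$. ∎

## 4. A stability analysis of the first-order operators

With Corollary 3.2, the two propositions below prove assertions 1 and 2 of both theorems.

### 4.1. Analytic models

**Proposition 4.1.** *Assume* (A) *and* (F)$_\theta$. *If $\theta>1/4$, then $\beta_k\to0$. Otherwise, $\log\beta_k\le C_\alpha k^\alpha$ for every $\alpha>\theta/\kappa_1(\theta)$.*

The proof follows the width of the strip on which the image of a segment remains analytic and small. This is in the spirit of Yomdin's reparametrization method [13].

**Lemma 4.2.** *Assume* (A), *and let $0<\theta\le\alpha\le1$. Suppose that $\varepsilon_k\le e^{-k^\theta}$ for large $k$, and that $\log\beta_k\le C_0k^\alpha$ for all $k$. Then, for large $k$,*
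$$\log\beta_k\le-k^\theta/4+Ck^{1-\theta/\alpha}\log k.$$

*Proof.* Fix $p$ and $\mu,\eta\in\mathcal P(E_p)$, and set
$$\gamma_k(z)=\Phi_{p,p+k}\big(\eta+(\sin z)^2(\mu-\eta)\big)-\Phi_{p,p+k}(\eta).$$
On the real axis, $\|\gamma_k\|\le\varepsilon_k$. Call a width $s>0$ *admissible at time $k$* if $\gamma_k$ is defined, holomorphic and bounded by $e^{-k^\theta/4}$ on $|\operatorname{Im}z|<s$.

Fix a large $k_0$. Applying Lemma A.1(b) around the points of the segment $[\eta,\mu]$ gives a width which is admissible at time $k_0$ and independent of $p,\mu,\eta$.

Suppose that $s$ is admissible at time $k\ge k_0$. The three-lines theorem gives
$$\|\gamma_k(z)\|\le e^{-k^\theta/2}\qquad\text{for }|\operatorname{Im}z|<s/2.$$
Choose $a\in(0,1/4]$ with $C_0a^\alpha\le1/10$, and put
$$T=\lfloor ak^{\theta/\alpha}\rfloor,\qquad B=2\max_{j\le T}\beta_j\le2e^{k^\theta/10}.$$
Since $k_0$ is large, $1\le T\le k/4$ and $4LTB^2e^{-k^\theta/2}\le1$. Lemma A.1(b) shows that, on the smaller strip,
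$$\|\gamma_{k+j}\|\le4e^{-2k^\theta/5}\le e^{-(k+j)^\theta/4},\qquad 0\le j\le T.$$
Thus $s/2$ is admissible up to time $k+T$.

Passing from $k$ to $2k$ therefore costs $O(k^{1-\theta/\alpha})$ halvings. At time $k$, there is an admissible width with $\log(1/s)\le Ck^{1-\theta/\alpha}\log k$.

The coefficient of $z^2$ in $\gamma_k$ is $(\mu-\eta)D_\eta\Phi_{p,p+k}$. By Cauchy's inequality, its norm is at most $s^{-2}e^{-k^\theta/4}$. A real measure of null mass and unit norm is a difference of two probability measures, so $\beta_k\le2s^{-2}e^{-k^\theta/4}$. ∎

*Proof of Proposition 4.1.* By continuity of $\kappa_1$, we may decrease $\theta$ slightly and assume that $\varepsilon_k\le e^{-k^\theta}$ for large $k$.

Suppose that $\beta_k$ does not tend to zero. Let $\alpha_*$ be the infimum of the $\alpha\in(0,1]$ for which $\log\beta_k\le C_\alpha k^\alpha$. The value $\alpha=1$ is allowed, since $\beta_k\le L^k$.

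The lemma with $\alpha=\theta$ rules out $\alpha_*<\theta$. Applied to allowed exponents tending to $\alpha_*$, it gives
$$\alpha_*\le1-\theta/\alpha_*.$$
This forces $\theta\le1/4$ and $\alpha_*\le(1+\sqrt{1-4\theta})/2=\theta/\kappa_1(\theta)$. ∎

### 4.2. Two-velocity gases

**Proposition 4.3.** *Consider a two-velocity gas satisfying* (F)$_\theta$. *If $\theta>3-2\sqrt2$, then $\beta_k\to0$. Otherwise, $\log\beta_k\le C_\alpha k^\alpha$ for every $\alpha>\theta/\kappa_2(\theta)$.*

The gain comes from comparing the ranges of flows started at different times. For a nonconstant polynomial $\phi$ of degree at most two and a compact interval $I$ of length $|I|>0$, define the distortion
$$d(\phi,I)=\log\frac{|I|\sup_I|\phi'|}{|\phi(I)|}.$$
By Markov's polynomial inequality, $0\le d(\phi,I)\le\log4$.

**Lemma 4.4.** *Let $I'\subset I$ be two such intervals. Put $\Gamma=\log(|I|/|I'|)$ and $\Gamma^+=\log(|\phi(I)|/|\phi(I')|)$. Then $\Gamma^+\ge\Gamma-d(\phi,I)$. If $d(\phi,I')>1/k$, then also $\Gamma^+\ge2\Gamma-\log(8k)$.*

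*Proof.* The first assertion follows from $|\phi(I')|\le|I'|\sup_I|\phi'|$.

For the second, put $m=|\phi(I')|/|I'|$. Since $\inf_{I'}|\phi'|\le m$, we have
$$(1+1/k)m\le\sup_{I'}|\phi'|\le m+|\phi''|\,|I'|.$$
Hence $|\phi(I')|\le k|\phi''|\,|I'|^2$. A second difference at the midpoint of $I$ gives $|\phi(I)|\ge|\phi''|\,|I|^2/8$. ∎

*Proof of Proposition 4.3.* Fix $0<\vartheta<\theta$. Call a window of $k$ consecutive mappings *relevant* if the derivative of their composition reaches $1/2$ in absolute value. Only these windows need to be considered.

In such a window, relabel the times as $0,\dots,k$, and set
$$I_{p,q}=\phi_{p,q}([0,1]),\qquad h_{p,q}=-\log|I_{p,q}|,\qquad \Sigma_p(u,v)=\sum_{u\le q<v}d(\phi_{q+1},I_{p,q}).$$
By the chain rule,
$$\log\sup|\phi'_{0,q}|\le\Sigma_0(0,q)-h_{0,q}.\tag{4.1}$$
Each mapping is $4$-Lipschitz, so $1/2\le4^k|I_{0,q}|$. Since $I_{0,q}\subset I_{p,q}$, it follows that $h_{p,q}\le2k$ when $k\ge2$.

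For $b>0$, consider the following statement.

**(S)$_b$** There is $A\ge2$ such that, for large $k$, in every relevant window, for all $w\ge(\log k)^A$ and $p\le u\le v\le k$,
$$\Big(v-u\le w^b\ \text{ and }\ \min_{u\le q\le v}h_{p,q}\ge w\Big)\ \Longrightarrow\ \Sigma_p(u,v)\le w.$$

This statement is true for $b<1$, and becomes stronger as $b$ increases. In the first three steps, we assume it for some $b\le1/\vartheta$ and write $\alpha(b)=1+\vartheta-\vartheta b$.

*Step 1: total distortion.* If $t\ge(\log k)^{A/\vartheta}$, then (F)$_\theta$ gives $h_{p,q}\ge t^\vartheta$ for $q\ge p+t$. Cut the part of $[p+t,p+2t]$ inside the window into $O(t^{1-\vartheta b})$ intervals of length at most $t^{\vartheta b}$. By (S)$_b$, each contributes at most $t^\vartheta$ to $\Sigma_p$. Summing over dyadic values of $t$, we obtain
$$\Sigma_p(p,p+t)\le C\big(t^{\alpha(b)}+(\log k)^{A/\vartheta}\big),\qquad 0\le t\le k-p.\tag{4.2}$$

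*Step 2: a younger range remains much larger.* Let $w\ge(\log k)^{A'}$, with $A'>A/\vartheta$. Suppose that $h_{p,q}\ge w$ on $[u,v]$, where $v-u\le(w/3)^b$. We have $I_{p,q}\subset I_{u,q}$, and we set $\Gamma_q=h_{p,q}-h_{u,q}$. Then $\Gamma_u\ge w$. We claim that
$$\Gamma_q\ge w/4\qquad\text{for }u\le q\le v.$$

Otherwise, take $q_1$ with $\Gamma_{q_1}<w/4$, and let $q_0$ be the last earlier time with $\Gamma_{q_0}>2w/3$. On $[q_0+1,q_1]$, we have $h_{u,q}\ge w/3$. Thus (S)$_b$ gives $\Sigma_u(q_0,q_1)\le w/3+\log4$. Lemma 4.4 then yields $\Gamma_{q_1}\ge w/3-\log4$, a contradiction for large $k$.

*Step 3: improving $b$.* In the setting of Step 2, let $F$ be the number of times $q\in[u,v)$ with $d(\phi_{q+1},I_{p,q})>1/k$. At these times, Lemma 4.4 gives $\Gamma_{q+1}\ge3\Gamma_q/2$. At all times, it gives
$$\log\Gamma_{q+1}\ge\log\Gamma_q-\frac4w\,d(\phi_{q+1},I_{u,q}).$$
Since $1\le\Gamma_q\le2k$, we deduce that
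$$F\log(3/2)\le\log(2k)+\frac4w\Sigma_u(u,v).$$
Together with (4.2), this yields
$$\Sigma_p(u,v)\le1+F\log4\le C\big(\log k+w^{b\alpha(b)-1}\big).$$

For $b'>b$, an interval of length at most $w^{b'}$ splits into $O(w^{b'-b})$ intervals of length at most $(w/3)^b$. If $h_{p,q}\ge w$ throughout, its total contribution to $\Sigma_p$ is at most
$$C\big(w^{b'-b}\log k+w^{b'-1-\vartheta b(b-1)}\big).$$
Taking $A'$ large enough, we obtain (S)$_{b'}$ whenever
$$b'<\min\{b+1,\ 2+\vartheta b(b-1)\}.\tag{4.3}$$

*Step 4: conclusion.* Let $b_*$ be the supremum of the $b$ for which (S)$_b$ holds.

Suppose first that $b_*>1/\vartheta$. Using (4.1) and (4.2) with $b=1/\vartheta$, we get
$$\log\sup|\phi'_{0,k}|\le Ck^\vartheta-ck^\theta.$$
There are then no long relevant windows, and $\beta_k\to0$ by submultiplicativity.

If $b_*\le1/\vartheta$, letting $b\uparrow b_*$ in (4.3) gives
$$\vartheta b_*^2-(1+\vartheta)b_*+2\le0.$$
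This forces $\vartheta\le3-2\sqrt2$. Let $b_-\le b_+$ be the roots of this quadratic polynomial. Then
$$\alpha(b_*)\le\alpha(b_-)=\vartheta b_+=\vartheta/\kappa_2(\vartheta).$$
By (4.1) and (4.2), $\log\beta_k\le C_\alpha k^\alpha$ for every $\alpha>\alpha(b_*)$. Taking $\vartheta$ close to $\theta$ proves both assertions. ∎

## 5. Some slowly converging models

### 5.1. A reduction to finite sequences of mappings

Let $j=1$ in the setting of Theorem 1.1(3), and $j=2$ in that of Theorem 1.2(3). The number $\rho=1/(j\kappa_j(\theta))>1$ is the larger root of
$$j\theta\rho^2-(1+(j-1)\theta)\rho+1=0.\tag{5.1}$$
Put $y(r)=\sqrt r$ if this root is double, and $y(r)=1/r$ otherwise. For large real $r$, define
$$\sigma(r)=\rho^ry(r),\qquad R_r=\lceil\sigma(r)-\sigma(r-1)\rceil,\qquad J_r=2^{R_r},\qquad \ell_r=2^{\sigma(r)+r^3}J_r^{j-1}.$$
Note that $R_{r'}/R_r\to\rho$ when $r\to\infty$ and $r'-r\to1$.

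Throughout this section, $r_0$ is a sufficiently large constant. By Lemma A.3, we may assume that
$$J_r\ge20\,\ell_{r+1}^\theta,\qquad J_{r+1}\ge8J_r\qquad(r\ge r_0).\tag{5.2}$$
The product $\Pi_r=J_rJ_{r-1}\cdots$, over indices at least $r_0$, satisfies $\Pi_r\le2^{\sigma(r)+r}$.

A *word* is a finite sequence of composable mappings, called its letters. We use the same symbol for a word and its composition, and write $W^n$ for $n$ repetitions of $W$.

**Lemma 5.1.** *Suppose that, for every $r\ge r_0+1$, there is a word $W_r$ of length at most $\ell_{r+1}$ with the following properties.*

*(a) For $s\in\{r,r-1,\dots\}$ with $s\ge r_0+1$, the composition of any $k\ge\ell_s$ consecutive letters has a range of diameter at most $e^{-J_s/20}$.*

*(b) There are inputs $\mu_r,\mu_r'$ such that*
$$\|\mu_r-\mu_r'\|\le\exp(-J_{r+1}^j/5),\qquad\|W_r(\mu_r)-W_r(\mu_r')\|\ge e^{-J_r}.$$

*Fix a McKean transition for each letter. Then some concatenation of these words and constant mappings satisfies* (F)$_\theta$, *and satisfies* (1.3) *for every $\kappa>\kappa_j(\theta)$ and all large $N$.*

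*Proof.* Let $r$ run through the values $r(i)=r_0+1+\sqrt i$, $i\ge0$. For each value, apply the constant mapping $\mu_r$, then $W_r$, then the constant mapping $\mu_r'$, then $W_r$ again. At a constant mapping, the particles are sampled independently from its value.

A window containing a constant mapping has a range of diameter zero. Consider a window of length $k$ inside $W_r$, with $k\ge\sup\{\ell_s:r_0+1\le s<r_0+2\}$. Take the largest $s$ in (a) with $\ell_s\le k$. Then $k\le\ell_{s+1}$, and (5.2) bounds the diameter by $e^{-k^\theta}$. This proves (F)$_\theta$.

Given a large $N$, take the first $i$ with $J_{r(i)+1}^j\ge10\log N$, and write $r=r(i)$. Since $r(i)-r(i-1)\to0$, minimality gives
$$J_r\le(\log N)^{1/(j\rho)+o(1)}=(\log N)^{\kappa_j(\theta)+o(1)}.$$

The laws of the particle systems entering the two copies of $W_r$ are at distance at most $N\|\mu_r-\mu_r'\|\le1/N$. The same holds at the exits, since both copies use the same transitions.

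Choose an indicator $f$ whose two limiting values differ by at least $e^{-J_r}$. The open intervals of radius $e^{-J_r}/2$ around these values are disjoint. At one of the two exits, the error is therefore at least $e^{-J_r}/2$ with probability at least $(1-1/N)/2\ge1/3$. ∎

### 5.2. A cubic model

We identify probability measures on $\{0,\dots,d\}$ with the points of
$$\Delta_d=\{v\in[0,\infty)^d:|v|\le1\},\qquad |v|=v_1+\dots+v_d,$$
and call $|v|$ the mass. Our letters are polynomial mappings of degree at most three between these sets. They satisfy (A) with a common constant, by Section 2.2.

Put $a_r=1/2$ for $r_0\le r<r_0+1$, and $a_r=2^{-J_r}$ for $r\ge r_0+1$. We construct words which nearly double very small vectors, and whose output is small for every input.

**Lemma 5.2.** *For all $r\ge r_0$ and $d\ge1$, there is a word $C_r$ from $\Delta_d$ to itself, of length $T_r$ independent of $d$, such that:*

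*(i) $C_r(v)=\psi(v)v$, with a scalar satisfying $2(1-2|v|/a_r)_+\le\psi(v)\le2$;*

*(ii) $|C_r(v)|\le a_r$ for every $v$;*

*(iii) if $|v|\le a_r$, all masses along the word are at most $2|v|$.*

*Moreover, $T_r\le2^{Cr^2}\Pi_r$, with $C$ independent of $r_0$.*

*Proof.* For $r<r_0+1$, take the single letter $v\mapsto2(1-|v|)v$.

Suppose that $C_r$ is constructed in every dimension. By (i),
$$C_r^n(v)=\chi\,2^nv,\qquad\text{with }(1-2^{n+1}|v|/a_r)_+\le\chi\le1.\tag{5.3}$$
Write $a,J,R$ for $a_{r+1},J_{r+1},R_{r+1}$. Introduce an additional coordinate $z$ and the polynomials
$$P_0(v)=(v,|v|),\qquad P_1(v,z)=(v,z^2/a),\qquad P_2(v,z)=2\Big(1-\frac{|v|}{2a}\Big)^2v.$$
Each mapping $a^2P_i$ has nonnegative coordinates and at least halves the mass, so it is a valid letter.

The *operation* $P_i$ consists of this letter followed by $C_r^{2J}$. By (5.3), it sends an input $V$ to $\chi P_i(V)$, where
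$$(1-2|P_i(V)|/a_r)_+\le\chi\le1.$$
Define $C_{r+1}$ as one operation $P_0$, then $R$ operations $P_1$, then one operation $P_2$. Its length is $(R+2)(1+2JT_r)\le9RJT_r$. Since $\log R_r=O(r)$, the length estimate follows.

After $P_0$ and $i$ operations $P_1$, the current state $(v,z)$ satisfies
$$z/a\ge(|v|/a)^{2^i}.$$
This follows by induction, since both coordinates are multiplied by the same $\chi\in[0,1]$. At $i=R$, we have $2^R=J$ and $z\le1$, so $|v|\le2a$. The scalar factor in $P_2$ then lies in $[0,2]$, and the output mass is at most
$$a\max_{0\le t\le2}2t(1-t/2)^2=16a/27.$$
This proves (ii) and the bounds $0\le\psi\le2$ in (i).

Now suppose that the input has mass $m\le a$. Before each operation $P_1$ or $P_2$, both $|v|$ and $z$ are at most $m$. Hence $|P_i(V)|\le2m$ in every operation, and each copy of $C_r$ receives a mass at most $a^2\cdot2m\cdot2^{2J-1}=m$. This proves (iii). Finally, since $4(R+2)a\le a_r$,
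$$\psi\ge2\Big(1-\frac m{2a}\Big)^2\Big(1-\frac{4m}{a_r}\Big)^{R+2}\ge2\Big(1-\frac{2m}a\Big).$$
For $m>a$, the lower bound in (i) is zero. ∎

*Proof of Theorem 1.1(3).* Take $W_r=C_r^{J_{r+1}}$ with $d=1$. The length estimate gives $J_{r+1}T_r\le\ell_{r+1}$ and $2T_s\le\ell_s$.

The input $0$ has output $0$. By (5.3), the input $a_ra_{r+1}/4$ has output at least $a_r/8$. This proves property (b) of Lemma 5.1.

For (a), expand $W_r$ into copies of $C_s$ and remaining letters, which were introduced at levels above $s$. When two remaining letters are adjacent, the second begins a word $C_{s'}$ with $s'>s$. It is therefore $a_{s'}^2P_0$, whose output mass is at most $a_s$.

Any $2T_s$ consecutive letters contain a whole copy of $C_s$ or two adjacent remaining letters. After either of these, the mass is at most $a_s$, whatever the input. From then on, (ii) and the halving property keep it at most $a_s$ between copies of $C_s$. By (iii), it is at most $2a_s$ inside them. The range thus has diameter at most $2a_s\le e^{-J_s/20}$, and Lemma 5.1 applies. ∎

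### 5.3. A two-velocity gas

Let $u_*=(\sqrt5-1)/2$ and $\lambda=2u_*$, so that $0.21<\log\lambda<0.22$. We use the coordinate
$$x=\eta(+1)-u_*\in X=[-u_*,1-u_*].$$

Consider the collision rule which returns $-1$ exactly when both velocities are $+1$. It acts by $u\mapsto1-u^2$, that is, by
$$g(x)=-\lambda x-x^2.$$
Its repelling fixed point is the one used in Valiant's amplification argument [12]. The interval $U=[-1,1/2]$ contains $X$, and
$$g(U)\subset[-0.87,\,0.39].\tag{5.4}$$

Constant mappings are also given by collision rules, as is $x\mapsto bx+cx^2$ when $|b|+|c|\le1/3$. For the latter, put $\bar s=1_{s=+1}-u_*$ and take
$$M((s,t),\{+1\})=u_*+b(\bar s+\bar t)/2+c\bar s\bar t\in[0,1].$$

In this subsection, $a_r=\lambda^{-J_r}$ for all $r\ge r_0$.

**Lemma 5.3.** *For every $r\ge r_0$, there is a word $B_r$ of collision rules, of length $n_r\le7^rJ_r\Pi_r$, such that:*

*(i) if $|x|\le a_r^4$, then $|B_r(x)-x/a_r|\le a_r^{-4}x^2$, and all values along the word have modulus at most $a_r^{-2}|x|$;*

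*(ii) if $r\ge r_0+1$, then, for every input in $X$, the value after each letter has modulus at most $a_r^{1/2}$.*

*Proof.* For $r<r_0+1$, take $B_r=g^{J_r}$. Since $J_r$ is even, (i) follows from Lemma A.2.

Given $B_r$, write $a=a_{r+1}$ and $J=J_{r+1}$. By (5.2), we may assume that $a\le a_r^4/1800$. Let $H$ be the word consisting of the letter
$$x\mapsto a^3g(x/a)=-\lambda a^2x-ax^2,$$
followed by $2J/J_r$ copies of $B_r$. These copies have total derivative $a^{-2}$ at zero.

For $|x|\le a$, we have $|ag(x/a)|\le3|x|$. Lemma A.2 applied to $B_r$ gives
$$|H(x)-ag(x/a)|\le180a_r^{-4}x^2\le\frac{x^2}{10a}.\tag{5.5}$$
With (i), it also bounds the values along $H$ by $6a_r^{-2}|x|\le a^{-1/2}|x|$. Thus $H$ reproduces $g$ at scale $a$. By (5.4) and (5.5),
$$H(aU)\subset aU,\qquad |H(x)+\lambda x|\le2x^2/a\quad(|x|\le a).$$

Define $B_{r+1}$ as the letter $x\mapsto ax$, followed by $H^{2J}$. The first letter sends $X$ into $aU$. Every copy of $H$ therefore receives an input in $aU$, which proves (ii).

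For $|x|\le a^4$, Lemma A.2 applied to $H$ gives
$$|B_{r+1}(x)-x/a|\le40a^{-3}x^2,$$
and bounds all intermediate values by $2a^{-3/2}|x|$. This proves (i).

Finally, $n_r\ge J_r$ and
$$n_{r+1}=1+2J(1+2Jn_r/J_r)\le7J^2n_r/J_r,$$
which gives the length estimate. ∎

*Proof of Theorem 1.2(3).* Let $W_r$ consist of $J_{r+1}^2/J_r$ copies of $B_r$. Its length is at most $7^rJ_{r+1}\Pi_{r+1}\le\ell_{r+1}$.

The input $0$ has output $0$. By Lemma A.2, the input $\lambda^{-J_{r+1}^2}a_r^4/40$ has output at least $a_r^4/80\ge e^{-J_r}$. This proves property (b) of Lemma 5.1.

For (a), expand $W_r$ into copies of $B_s$ and letters introduced at higher levels. Each of the latter has output of modulus at most $2a_{s+1}\le a_s^{1/2}$, whatever its input. A window of length at least $\ell_s\ge n_s$ ends either with such a letter, or inside a copy of $B_s$ whose first letter belongs to the window. By Lemma 5.3(ii), its range has diameter at most $2a_s^{1/2}\le e^{-J_s/20}$.

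Lemma 5.1, applied with the transitions (1.4), completes the proof. ∎

## Appendix

### A.1. Two perturbation lemmas

**Lemma A.1.** *Assume* (A) *and* (3.1). *Let $\eta\in\mathcal P(E_p)$, and write $\nu_k=\Phi_{p,p+k}(\eta+\nu)-\Phi_{p,p+k}(\eta)$.*

*(a) If $\eta+\nu$ is a probability measure, then $\|\nu_k-\nu D_\eta\Phi_{p,p+k}\|\le\delta_k\|\nu\|^2$.*

*(b) Let $T\ge1$ and $B=2\max_{k\le T}\beta_k$. If $\nu$ is complex, of null mass, and $4LTB^2\|\nu\|\le1$, then $\nu_k$ is defined and $\|\nu_k\|\le2B\|\nu\|$ for all $k\le T$.*

*Proof.* Write $\mu_i=\Phi_{p,p+i}(\eta)$. Iterating (3.1) gives
$$\nu_k=\nu D_\eta\Phi_{p,p+k}+\sum_{i<k}\mathcal R_i\,D_{\mu_{i+1}}\Phi_{p+i+1,p+k},\qquad\|\mathcal R_i\|\le L\|\nu_i\|^2.$$
In case (a), it suffices to insert $\|\nu_i\|\le\beta_i\|\nu\|$.

In case (b), separating real and imaginary parts shows that the operators have norm at most $B$. By induction,
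$$\|\nu_k\|\le B\|\nu\|+BLT(2B\|\nu\|)^2\le2B\|\nu\|<1/L.$$
In particular, the next iterate is defined. ∎

**Lemma A.2.** *Let $|\gamma|\ge\sqrt5-1$, and suppose that $|F(x)-\gamma x|\le Ax^2$ for $|x|\le1/A$. If $|\gamma^nx|\le1/(20A)$, then, for all $k\le n$,*
$$|F^k(x)-\gamma^kx|\le20A|\gamma^kx|^2,\qquad|F^k(x)|\le2|\gamma^kx|.$$

*Proof.* The first bound implies the second. If the second holds before time $k$, then
$$|F^k(x)-\gamma^kx|\le4A\sum_{i<k}|\gamma|^{k-1-i}|\gamma^ix|^2\le\frac{4A|\gamma^kx|^2}{|\gamma|(|\gamma|-1)}\le20A|\gamma^kx|^2.$$
The lemma follows by induction. ∎

### A.2. The choice of scales

**Lemma A.3.** *In the notation of Section 5.1, $J_r/\ell_{r+1}^\theta\to\infty$ as $r\to\infty$.*

*Proof.* Put $m=j\theta\rho^2$. The roots of (5.1) have product $1/(j\theta)$, so $m\ge1$, with equality exactly when the root is double. Also, $(1+(j-1)\theta)\rho=1+m$. Therefore
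$$\begin{aligned}\log_2(J_r/\ell_{r+1}^\theta)&=(1+(j-1)\theta)\sigma(r)-\sigma(r-1)-j\theta\sigma(r+1)+O(r^3)\\&=\rho^{r-1}\big[(1+m)y(r)-y(r-1)-my(r+1)\big]+O(r^3).\end{aligned}$$
The bracket is equivalent to $r^{-3/2}/4$ when $m=1$, and to $(m-1)r^{-2}$ when $m>1$. Since $\rho>1$, the right-hand side tends to infinity. ∎
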